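# The Lavrentiev gap in gradient constrained control of the Robin problem on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the Poisson equation with a Robin condition, an $L_q$ control cost ($1<q<\infty$) and the constraint $|\nabla y|\le 1$ on a Lipschitz polyhedron $\Omega\subset\mathbb R^d$. If $\Omega$ is convex or $q\le2$, we determine the $L_q$-closure of the feasible $L_p$-controls for every $p\in[q,\infty]$. It is cut out by one additional inequality on each face of codimension at most $p$.

On the cube and on almost every convex polytope, and for large constant targets, the optimal value over $L_p$-controls jumps at every integer $p\in(q,d]$. This happens although the problem is strictly convex and zero is a Slater point. In these cases, if $q<d$, the customary regularizations converge to a wrong control. For $q=2$ we prove that linear finite elements on quasi-uniform meshes converge to the true minimizer on every Lipschitz polyhedron.

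**AMS MSC:** 49K20, 49J45, 49N60, 65N30

**Keywords:** optimal control, gradient constraints, Lavrentiev phenomenon, states of low regularity

## 1 Introduction

Bounds on the gradient of the state are classically treated in a setting where all admissible controls have $C^1$ states. This is enforced by control bounds or by an $L_p$ cost with $p>d$ (cf. [5, 7, 12, 16]).

Schiela [17] showed that optimality conditions can do without this device. One may minimize over a large control space, such as $L_2$, and ask for a Slater condition only on a dense subspace of regular controls. His theory leaves open whether the two spaces describe the same optimization problem. If they do, states of low regularity can be avoided by approximation. If they do not, there is a *Lavrentiev gap*, and every method that produces feasible regular controls misses the minimizer.

We decide this question for the Robin problem
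$$-\Delta y=u \ \text{ in }\Omega,\qquad \partial_\nu y+\beta y=0\ \text{ on }\partial\Omega,\qquad |\nabla y|\le1$$
on convex polytopes, and on all Lipschitz polyhedra if the cost exponent is at most two. Regular controls obey hidden constraints on the faces of $\Omega$. Our main result identifies these constraints and shows that there is no other obstruction to approximation.

The mechanism is visible at a vertex of the cube in $\mathbb R^3$. A $C^1$ state satisfies three boundary conditions there, so feasibility forces $\sqrt3\,\beta|y|\le1$. An $H^2$ state need never meet more than two of them at once. To see this, take a smooth $\chi:[0,1]\to[0,1]$ with $\chi=1$ near $0$, $\chi=0$ on $[\frac12,1]$ and $|t\chi'(t)|\le\varepsilon$. On the positive octant set
$$\psi(x)=\sum_{i=1}^3x_i\,\chi(x_i/|x|).$$
At most two cutoffs are nonzero at any point. Hence $|\nabla\psi|\le\sqrt2+3\varepsilon$, while $\partial_\nu\psi=-1$ and $|D^2\psi|\le c/|x|$. Multiples of $e^{\beta\psi}$ are therefore locally states of $L_2$-controls, and they are locally feasible for vertex values almost up to $1/(\sqrt2\beta)$.

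## 2 A Gradient Constrained Control Problem

**Framework 2.1 (Control problem).** Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain whose closure is a finite union of $d$-simplices. Fix $\alpha,\beta>0$, $1<q<\infty$ and $y_d\in L_2(\Omega)$.

(i) For $p\in[q,\infty]$ let $\mathcal F_p$ be the set of all $u\in L_p(\Omega)$ for which there is a Lipschitz function $y$ with $|\nabla y|\le1$ a.e. and
$$a(y,\varphi):=\int_\Omega\nabla y\cdot\nabla\varphi+\beta\int_{\partial\Omega}y\varphi=\int_\Omega u\varphi\qquad\text{for all Lipschitz }\varphi. \tag{1}$$
This function is unique and is denoted by $y_u$.

(ii) Let
$$j(u):=\frac12\|y_u-y_d\|_{L_2}^2+\frac\alpha q\|u\|_{L_q}^q,\qquad V_p:=\inf_{u\in\mathcal F_p}j(u).$$

The problem to be solved is
$$\min_{u\in\mathcal F_q}j(u). \tag{P}$$
Its value is $V_q$. The functional $j$ does not depend on $p$.

**Framework 2.2 (Faces).** Near $x\in\overline\Omega$ the domain coincides with $x+T_x$ for an open cone $T_x$. Let $E_x$ be the largest linear subspace with $T_x+E_x=T_x$, and let $k=d-\dim E_x$. In orthogonal coordinates centred at $x$,
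$$T_x=C\times\mathbb R^{d-k},\qquad(\xi,s)\in\mathbb R^k\times\mathbb R^{d-k}.$$
We call $k$ the *codimension* of $x$ and $C$ its *transversal cone*. A *face* $F$ is a connected component of a set on which $T_x$ is constant. We write $k_F$ for its codimension.

There are finitely many faces, and $\Omega$ itself is the face of codimension zero. In the coordinates above, the face through $x$ is $\{\xi=0\}$. The other faces of $T_x$ are invariant under dilations and under translations in $s$, and they have smaller codimension. The same notions apply to a transversal cone in place of $\Omega$. Its transversal cones are again transversal cones of $\Omega$.

The following hypothesis is needed only where it is quoted.

**Assumption 2.3.** $\Omega$ is convex, or $q\le2$.

All equations are meant weakly. Let $D$ be $\Omega$ or a transversal cone, with outer normal $\nu$, and let $O\subset\overline D$ be relatively open. We say that $-\Delta z=f$ and $\partial_\nu z=b$ on $O$ if
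$$\int_D\nabla z\cdot\nabla\varphi=\int_Df\varphi+\int_{\partial D}b\varphi$$
for all Lipschitz $\varphi$ with compact support in $O$. For Lipschitz functions, $\Delta$ and $\partial_\nu$ obey the usual product and chain rules. This follows by testing with $z_2\varphi$ and $z_1\varphi$ for a product $z_1z_2$, and with $H'(z)\varphi$ for a composition $H(z)$ with smooth $H$.

## 3 Main results

### 3.1 Existence of minimizers

**Proposition 3.1.** *The set $\mathcal F_q$ is closed and convex in $L_q$, and $j$ is continuous on it. On every nonempty closed convex subset, $j$ has a unique minimizer, and all minimizing sequences converge to it in $L_q$.*

*Proof.* Let $u_n\in\mathcal F_q$ and $u_n\rightharpoonup u$. Testing (1) with $\varphi=1$ bounds the boundary means of the states, so they are bounded in $W^{1,\infty}$. Passing to the limit in (1) shows that $u\in\mathcal F_q$ and that $y_{u_n}\to y_u$ uniformly. Coercivity and strict convexity of $j$ give existence and uniqueness. A minimizing sequence converges weakly and its norms converge. Since $L_q$ is uniformly convex, it converges strongly. □

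### 3.2 Hidden constraints

**Definition 3.2.** A *profile* of a transversal cone $C$ is a Lipschitz function $\Phi$ on $\overline C$ with
$$\Delta\Phi=0,\qquad\partial_\nu\Phi=-1,\qquad\Phi(0)=0.$$
For a face $F$ with transversal cone $C$, let $L_F$ be the infimum of $\|\nabla\Phi\|_\infty$ over all profiles. We set $L_F=\infty$ if there is no profile, and $L_\Omega=0$.

**Proposition 3.3.** *Let $F$ have the transversal cone $C\subset\mathbb R^k$, $k\ge1$.*

*(i) If some $w\in\mathbb R^k$ satisfies $w\cdot\nu=-1$ a.e. on $\partial C$, then $L_F=|w|$.*

*(ii) If $C$ is convex, then $L_F<\infty$.*

Thus $L_F=1$ in codimension one, and $L_F=1/\sin(\vartheta/2)$ in codimension two, where $\vartheta$ is the opening angle. On a cube, $L_F=\sqrt{k_F}$.

For a Lipschitz function $y$, let $\nabla_Fy$ be the gradient of $y|_F$. With the convention $\infty\cdot0=0$, define
$$N_p(y):=\max_{k_F\le p}\ \operatorname*{ess\,sup}_F\Big(|\nabla_Fy|^2+\beta^2L_F^2\,y^2\Big)^{1/2},\qquad \Lambda_p:=\max_{k_F\le p}L_F. \tag{2}$$
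The essential supremum refers to the $(d-k_F)$-dimensional measure. The face $\Omega$ contributes $\|\nabla y\|_\infty$.

### 3.3 The closure of the regular controls

**Theorem 3.4.** *Suppose that Assumption 2.3 holds, and let $q\le p\le\infty$. The closure of $\mathcal F_p$ in $L_q(\Omega)$ is*
$$\mathcal F_{q,p}:=\{u\in\mathcal F_q:\ N_p(y_u)\le1\}. \tag{3}$$
*If $q=2$ and $p<3$, the approximating controls can be chosen with states in $W^{2,p}(\Omega)$.*

The closure depends on $p$ only through $\min(\lfloor p\rfloor,d)$, and $\mathcal F_{q,q}=\mathcal F_q$. So under Assumption 2.3 there is no gap if $q\ge d$.

Now let $d=3$ and $q=2$, with $\Omega$ convex or not. Then there is no gap for $p<3$. For $p\ge3$, a feasible control can be approximated by feasible $L_p$-controls if and only if
$$\beta L_v\,|y_u(v)|\le1\quad\text{at every vertex }v.$$

### 3.4 Occurrence of the gap

**Theorem 3.5.** *Let $\alpha,\beta>0$ be arbitrary.*

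*(i) If $q\le\sigma<p\le\infty$ and $\Lambda_\sigma<\Lambda_p$, then $V_\sigma<V_p$ for all sufficiently large constant targets $y_d$.*

*(ii) The inequalities $\Lambda_1<\Lambda_2<\dots<\Lambda_d$ hold on the cube. They also hold on*
$$\Omega=\{x:\nu_i\cdot x<b_i,\ i=1,\dots,n\}$$
*for almost all $(\nu_i,b_i)_i\in(S^{d-1}\times(0,\infty))^n$ for which this set is bounded.*

*(iii) On the polytopes of (ii), and for all sufficiently large constant targets, the following holds for $q\le\sigma<p\le\infty$:*
$$V_\sigma<V_p\iff(\sigma,p]\text{ contains an integer }k\le d.$$

**Corollary 3.6.** *Suppose that Assumption 2.3 holds. For $q<p<\infty$, let $u_\varepsilon$ minimize $j(u)+\varepsilon\|u\|_{L_p}^p$ over $\mathcal F_p$. For $p=\infty$, let $u_\varepsilon$ minimize $j$ over $\mathcal F_q$ subject to $|u|\le1/\varepsilon$. As $\varepsilon\to0$, $u_\varepsilon$ converges in $L_q$ to the minimizer of $j$ over $\mathcal F_{q,p}$.*

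*If $V_q<V_p$, this limit differs from the solution $u_{opt}$ of (P), and $u_{opt}\notin L_p$.*

*Proof.* Comparison with any fixed element of $\mathcal F_p$ shows that $j(u_\varepsilon)\to V_p$. By Theorem 3.4, $V_p$ is the minimum of $j$ over $\mathcal F_{q,p}$. Now apply Proposition 3.1. □

Consider, for example, the cube in $\mathbb R^3$ with quadratic cost and a large constant target. Then $u_{opt}\notin L_3$. Moreover, the optimal state is not in $C^1(\overline\Omega)$, because a $C^1$ state on the cube satisfies $N_\infty(y)=\|\nabla y\|_\infty$.

## 4 Proof of the main results

After the analysis of the profiles, we derive the hidden constraints by a blow-up. The main work is the converse, which is proved by induction on the codimension.

In this section $D$ is $\Omega$ or a transversal cone, and $O\subset\overline D$ is bounded and relatively open. We write $N_p(y;O)$ for (2), formed with the faces of $D$ intersected with $O$. Let $\mathcal R_p(O)$ be the space of Lipschitz functions on $O$ with $\Delta y\in L_p(O)$ and $\partial_\nu y=-\beta y$. The letter $c$ denotes varying constants.

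### 4.1 Profiles

**Lemma 4.1.** *Let $z$ be Lipschitz on a transversal cone $C\subset\mathbb R^k$ and homogeneous of degree one, with $\Delta z=0$ and $\partial_\nu z=0$. Then $z=0$.*

*Proof.* The case $k=1$ is clear, so let $k\ge2$ and $\Sigma=C\cap S^{k-1}$. By even reflection, $z$ is smooth up to the faces of codimension one, and $v=|\nabla z|^2$ satisfies $\partial_\nu v=0$ there. The function $v$ is bounded and homogeneous of degree zero. Hence
$$\Delta_\Sigma v=2|D^2z|^2\ge0\quad\text{on }\Sigma.$$

The remaining boundary faces meet $S^{k-1}$ within finitely many spheres of codimension at least two. Such a set has capacity zero. So there are Lipschitz cutoffs $\eta_n$ that vanish near it, with $\eta_n\to1$ a.e. and $\|\nabla\eta_n\|_{L_2}\to0$. Testing with $\eta_n^2v$ gives
$$\int_\Sigma\eta_n^2|\nabla v|^2\le4\|v\|_\infty^2\int_\Sigma|\nabla\eta_n|^2\to0.$$
Thus $\nabla v=0$ and $D^2z=0$, so $z(\xi)=b\cdot\xi$ with $b\cdot\nu=0$ a.e. on $\partial C$. This means that $C$ is invariant under translations along $b$. By the maximality of $E_x$ in Framework 2.2, $b=0$. □

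*Proof of Proposition 3.3.* (i) The function $w\cdot\xi$ is a profile. If $\Phi$ is any profile, so are the averages $\frac1n\int_0^ne^{-t}\Phi(e^t\xi)\,dt$. A subsequence converges locally uniformly to a profile that is homogeneous of degree one and has gradient bounded by $\|\nabla\Phi\|_\infty$. By Lemma 4.1 this limit is $w\cdot\xi$. Hence $|w|\le\|\nabla\Phi\|_\infty$.

(ii) We first show that an $H^1$ solution of $\Delta z=0$, $\partial_\nu z=0$ near $x_0\in\overline C$ is Lipschitz near $x_0$. Locally $C$ is a cone with apex $x_0$. Hence the quotients
$$\frac{z(x_0+\lambda(x-x_0))-z(x)}{\lambda-1}$$
are solutions too, and they are bounded in $L_2$ as $\lambda\to1$. By Theorem A.1(i), $z$ and $(x-x_0)\cdot\nabla z$ are bounded near $x_0$. For a radial cutoff $\chi$ centred at $x_0$, the function $\chi z$ therefore solves a Neumann problem with bounded right hand side on the convex set $C\cap B_r(x_0)$. It is Lipschitz by Theorem A.1(ii).

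Now we use induction on $k$. The cases $k\le2$ follow from (i). Let $k\ge3$. By the regularity just shown and Lemma 4.1, $k-1$ is not a Neumann eigenvalue of $-\Delta_\Sigma$. The Fredholm alternative gives $\phi\in H^1(\Sigma)$ with
$$\Delta_\Sigma\phi+(k-1)\phi=0,\qquad\partial_\nu\phi=-1.$$
Then $\Phi(\xi)=|\xi|\phi(\xi/|\xi|)$ solves the equations for a profile away from the origin.

Near $x_0\in\partial\Sigma$, subtract a profile of the transversal cone at $x_0$, which exists by induction. The difference is harmonic with zero Neumann data, hence Lipschitz. By compactness and homogeneity, $\nabla\Phi$ is bounded. The equations extend to the origin, since cutting off a test function at radius $r$ causes an error $O(r^{k-1})$. □

### 4.2 Necessity of the hidden constraints

In the coordinates of Framework 2.2 at a given point, put
$$Z_\rho=\{(\xi,s)\in\overline D:\ |\xi|<\rho,\ |s|<\rho\}.$$
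We choose $\rho$ so small that $Z_{4\rho}\subset O$ and that $D$ agrees with its tangent cone there.

For Lipschitz $y$ and $\delta<\rho$, let $y_\delta$ be the mollification in the variable $s$ with a nonnegative kernel. If there is no variable $s$, let $y_\delta=y$. On $Z_{3\rho}$ it has the following properties.

* All $s$-derivatives of $y_\delta$ are Lipschitz, and $y_\delta\to y$ uniformly and in $H^1$.
* Neither $\|\nabla y\|_\infty$ nor $N_p$ increases, because the faces are invariant under translations in $s$ and the constraints are convex.
* If $y\in\mathcal R_\sigma$ with $\sigma<\infty$, then $y_\delta\in\mathcal R_\sigma$ and $\Delta y_\delta\to\Delta y$ in $L_\sigma$. Moreover, $\Delta y_\delta$ is a smooth $L_\sigma$-valued function of $s$, and $|\Delta y_\delta(\xi,s)|\le c_\delta\|\Delta y(\xi,\cdot)\|_{L_\sigma}$.

**Proposition 4.2.** *If $y\in\mathcal R_p(O)$, then $N_p(y;O)=\|\nabla y\|_{L_\infty(O)}$.*

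*Proof.* Let $M=\|\nabla y\|_{L_\infty(O)}$, and work near a point of a face $F$ with $1\le k=k_F\le p$. Since $y\in\mathcal R_k$, we have $|\Delta y_\delta(\xi,s)|\le m(\xi)$ for some $m\in L_k$. Fix $\delta$ and $s_0$, and set
$$\gamma=y_\delta(0,s_0),\qquad\tau=\nabla_sy_\delta(0,s_0),\qquad y^r(\xi,s)=\frac{y_\delta(r\xi,s_0+rs)-\gamma}{r}.$$
Then $|\nabla y^r|\le M$. As $r\to0$, we have $\nabla_sy^r\to\tau$ and $\partial_\nu y^r\to-\beta\gamma$ locally uniformly. By Hölder's inequality,
$$\int_{|\xi|,|s|<R}|\Delta y^r|\le c_R\,r^{1-k}\int_{|\xi|<Rr}m\le c_R\|m\|_{L_k(|\xi|<Rr)}\to0 .$$
So a subsequence converges to $\tau\cdot s+\phi(\xi)$, where
$$\Delta\phi=0,\qquad\partial_\nu\phi=-\beta\gamma,\qquad|\tau|^2+\|\nabla\phi\|_\infty^2\le M^2.$$
If $\gamma\ne0$, then $\phi/(\beta\gamma)$ is a profile. In either case $|\tau|^2+\beta^2L_F^2\gamma^2\le M^2$. Letting $\delta\to0$ gives the same inequality for $y$ a.e. on $F$. □

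### 4.3 Localization

Fix $p\in[q,\infty]$. We call a function *regular* on $O$ if it belongs to $\mathcal R_p(O)$ and, in the case $q=2$, $p<3$, also to $W^{2,p}(O\cap D)$.

**Definition 4.3.** A Lipschitz function $y$ is *$M$-approximable* on $O$ if there are regular functions $y_n$ on $O$ with
$$y_n\to y\ \text{ uniformly and in }H^1,\qquad\limsup_n\|\nabla y_n\|_\infty\le M.$$
It is *strongly* $M$-approximable if, in addition, $y\in\mathcal R_q(O)$ and $\Delta y_n\to\Delta y$ in $L_q$.

On a fixed set $O$, a diagonal argument shows that these properties pass to limits in the respective norms, and to limits of the bound $M$.

**Lemma 4.4.** *If $y$ is (strongly) $M$-approximable near each point of a compact set $K\subset\overline D$, then it is so on a neighbourhood of $K$.*

*Proof.* Choose finitely many smooth radial functions $\phi_i\ge0$, centred at points $x_i\in K$, with $\sum\phi_i>1$ on $K$. Take their supports so small that local approximations $y_{n,i}$ are defined there and that $D$ is a cone with apex $x_i$ there. The second condition gives $\partial_\nu\phi_i=0$.

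On $\{\sum\phi_i>1\}$ put $\chi_i=\phi_i/\sum_l\phi_l$ and $y_n=\sum\chi_iy_{n,i}$. Since $\partial_\nu\chi_i=0$, the function $y_n$ is regular. The required convergences follow from $y_n-y=\sum\chi_i(y_{n,i}-y)$ and the product rule. The gradient bound follows from
$$\nabla y_n=\sum\chi_i\nabla y_{n,i}+\sum(y_{n,i}-y)\nabla\chi_i .\qquad □$$

### 4.4 Local approximation

**Proposition 4.5.** *Let $y$ be Lipschitz on $O$ with $N_p(y;O)\le M<\infty$, and let $x_0\in O$.*

*(a) $y$ is $M$-approximable near $x_0$.*

*(b) If Assumption 2.3 holds and $y\in\mathcal R_q(O)$, then $y$ is strongly $M$-approximable near $x_0$.*

*Proof.* We use induction on the codimension $k$ of $x_0$, simultaneously for all $D$, $O$, $y$ and $M$. For $k=0$, mollification suffices.

Let $k\ge1$, and let $F$ and $C$ be the face and the transversal cone at $x_0$. We prove the assertions on the fixed set $Z_\rho$. So we may replace $y$ by $y_\delta$, defined on $Z_{3\rho}$.

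**Step 1: assertion (b) for $k<q$.** By Assumption 2.3, $C$ is convex, since for $q\le2$ it is a half-line. Hence it has a profile $\Phi$.

Let $\omega=C\cap\{|\xi|<3\rho\}$, and let $G:L_q(\omega)\to W^{1,\infty}(\omega)$ be the Neumann solution operator of Theorem A.1(ii). Let $f=-\Delta y$. Extend $f(\cdot,s)$ by zero and mollify it in $\xi$. This gives bounded functions $f_n$ such that $f-f_n\to0$ in $C^2$ with respect to $s$, with values in $L_q(\omega)$. Define
$$z_n(\cdot,s)=G\big(e^{-\beta\Phi}(f-f_n)(\cdot,s)\big),\qquad y_n=y-e^{\beta\Phi}z_n .$$
Then $z_n\to0$ in $C^2$ with values in $W^{1,\infty}(\omega)$. In particular $y_n\to y$ in $W^{1,\infty}$.

Let $m_n(s)$ be the mean of $e^{-\beta\Phi}(f-f_n)(\cdot,s)$. The product rule gives $\partial_\nu y_n=-\beta y_n$ and
$$-\Delta y_n=f_n+e^{\beta\Phi}\big(m_n+\Delta_sz_n+2\beta\nabla\Phi\cdot\nabla_\xi z_n+\beta^2|\nabla\Phi|^2z_n\big).$$
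The second summand tends to zero in $L_\infty$. Thus $y_n\in\mathcal R_\infty(Z_\rho)$ and $\Delta y_n\to\Delta y$ in $L_q$. If $q=2$, then $k=1$, and boundedness of $\Delta y_n$ and $\nabla\nabla_sy_n$ gives $y_n\in W^{2,\infty}$. So $y_n$ is regular.

It remains to prove (a) for all $k$, and (b) for $k\ge q$.

**Step 2: the trace on the face.** Let $g(s)=y(0,s)$, which is smooth. If $k\le p$, set $\Lambda=L_F$. If $k>p$, let $\Lambda$ be the largest $L_{F'}$ among the faces $F'$ of the tangent cone with $k_{F'}\le p$. In both cases
$$|\nabla g|^2+\beta^2\Lambda^2g^2\le M^2. \tag{4}$$
For $k\le p$ this is part of the hypothesis. For $k>p$, note that $|\nabla_sy|\le|\nabla_{F'}y|$ on $F'$. The resulting inequality extends to $\{\xi=0\}\subset\overline{F'}$ by continuity of $y$ and $\nabla_sy$.

**Step 3: a transversal model.** Let $\Lambda<\infty$ and $\eta>0$. We construct a Lipschitz function $\Psi$ on $\overline C$ with
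$$\Psi(0)=0,\qquad|\nabla\Psi|\le\Lambda+\eta,\qquad\partial_\nu\Psi=-1,\qquad\Delta\Psi\in L_p\text{ on bounded sets}. \tag{5}$$
In the case $q=2$, $p<3$ it will also belong to $W^{2,p}$ on bounded sets.

If $k\le p$, take a nearly optimal profile. For $k\le2$ take the linear one, which is optimal by Proposition 3.3(i).

Now let $k>p$. On $\{\xi\in\overline C:\frac14<|\xi|<4\}$ the constant function $1$ satisfies $N_p=\beta\Lambda$, and all points have codimension less than $k$. By the induction hypothesis (a) and Lemma 4.4, this constant is $\beta\Lambda$-approximable near $\{\frac12\le|\xi|\le2\}$. Let $v_n$ be the approximations. For large $n$, the function $\psi=\beta^{-1}\log v_n$ satisfies
$$\partial_\nu\psi=-1,\qquad\Delta\psi\in L_p,\qquad|\psi|\le\eta',\qquad|\nabla\psi|\le\Lambda+\eta',$$
with $\eta'$ as small as we wish.

Choose $0\le\theta\in C_c^\infty(\frac12,2)$ with $\sum_{i\in\mathbb Z}\theta(2^it)=1$ for $t>0$, and set
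$$\Psi(\xi)=\sum_{i\in\mathbb Z}2^{-i}\,\theta(2^i|\xi|)\,\psi(2^i\xi).$$
Then $|\nabla\Psi|\le\Lambda+\eta'+2\|\theta'\|_\infty\eta'$, and $\partial_\nu\Psi=-1$ away from the origin. Since $\Psi(2\xi)=2\Psi(\xi)$,
$$\int_{C\cap\{2^{-i-1}<|\xi|<2^{-i}\}}|\Delta\Psi|^p=c\,2^{-i(k-p)} .$$
This is summable over $i\ge0$ because $k>p$. The same scaling applies to $D^2\Psi$ when it is required. As $k\ge2$ and $\nabla\Psi$ is bounded, the weak equations extend to the origin. This proves (5).

**Step 4: insertion of the model.** Let $0<\varepsilon<1$, and put
$$P(\xi,s)=g(s)\,e^{\beta\Psi(\xi)}.$$
If $\Lambda=\infty$, then $g=0$ by (4), and we put $P=0$. The function $P$ is regular on $Z_{3\rho}$. For $\Lambda<\infty$, (4) and (5) give
$$|\nabla P|\le e^{\beta\Psi}\big(M+\beta\eta\|g\|_\infty\big).$$
Choose $\eta$ and then $r_0\le1$ so small that $|\nabla P|\le M+\varepsilon$ for $|\xi|<r_0$. By Proposition 4.2, $P$ then satisfies all the hidden constraints too:
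$$N_p\big(P;\,Z_{3\rho}\cap\{|\xi|<r_0\}\big)\le M+\varepsilon. \tag{6}$$

The difference $w=P-y$ vanishes at $\xi=0$. Hence, for $|\xi|<r_0$,
$$|\nabla w|\le2M+1,\qquad|w|\le(2M+1)|\xi|. \tag{7}$$
Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $r<r_0$ define
$$\chi(\xi)=\zeta\big(\varepsilon\log(r/|\xi|)\big),\qquad\tilde y=y+\chi w=(1-\chi)y+\chi P .$$
We have $\partial_\nu\chi=0$ and $|\xi||\nabla\chi|+|\xi|^2|\Delta\chi|\le c\varepsilon$. The derivatives of $\chi$ vanish outside $re^{-1/\varepsilon}<|\xi|<r$. Here and below, $c$ is independent of $\varepsilon$ and $r$.

On each face $F'$, the pair $(\nabla_{F'}\tilde y,\tilde y)$ is a convex combination of the corresponding pairs for $y$ and $P$, plus $(w\nabla_{F'}\chi,0)$. So (6) and (7) yield
$$N_p(\tilde y;Z_{3\rho})\le M+c\varepsilon. \tag{8}$$
For fixed $\varepsilon$, $\tilde y\to y$ uniformly and in $H^1$ as $r\to0$.

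In case (b), $\tilde y\in\mathcal R_q(Z_{3\rho})$. By (7) and $k\ge q$,
$$\begin{aligned}\|\Delta(\tilde y-y)\|_{L_q}&\le\|\Delta w\|_{L_q(|\xi|<r)}+c\varepsilon\Big(\int_{re^{-1/\varepsilon}}^rt^{k-q-1}\,dt\Big)^{1/q}\\&\le\|\Delta w\|_{L_q(|\xi|<r)}+c\,\varepsilon^{1-1/q}.\end{aligned} \tag{9}$$

**Step 5: completion of the induction.** Near $\{\xi=0\}$, the function $\tilde y$ equals the regular function $P$ and approximates itself. All other points of $Z_{3\rho}$ have codimension less than $k$, so the induction hypothesis applies there by (8).

By Lemma 4.4, $\tilde y$ is $(M+c\varepsilon)$-approximable on $Z_\rho$, and strongly so in case (b). Let $\varepsilon\to0$, choosing $r$ sufficiently small for each $\varepsilon$. Then $\tilde y\to y$ in the required norms, by (9) in case (b). The assertions follow. □

### 4.5 Return to the control problem

Let $\mathcal Y_p$ be the set of Lipschitz functions on $\overline\Omega$ with $N_p\le1$. Its elements satisfy $|\nabla y|\le1$ in $\Omega$ and $\beta|y|\le1$ on $\partial\Omega$. Under uniform convergence in $\mathcal Y_p$, the gradients on each face converge weakly*, which preserves the convex constraints. Hence $\mathcal Y_p$ is convex and compact in $C(\overline\Omega)$.

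Let $y\in\mathcal Y_p$. By Proposition 4.5(a) and Lemma 4.4, $y$ is $1$-approximable on $\overline\Omega$. Dividing the approximations by $\max(1,\|\nabla y_n\|_\infty)$ makes them feasible. Together with Proposition 4.2, this shows:
$$\mathcal Y_p\text{ is the uniform closure of }\{y_u:u\in\mathcal F_p\}. \tag{10}$$

*Proof of Theorem 3.4.* Convergence in $\mathcal F_q$ implies uniform convergence of the states, so $\mathcal F_{q,p}$ is closed. It contains $\mathcal F_p$ by Proposition 4.2.

Conversely, let $u\in\mathcal F_{q,p}$. By Proposition 4.5(b) and Lemma 4.4, $y_u$ is strongly $1$-approximable on $\overline\Omega$. The controls $-\Delta y_n/\max(1,\|\nabla y_n\|_\infty)$ belong to $\mathcal F_p$ and converge to $u$ in $L_q$. The statement on $W^{2,p}$ is part of the definition of regularity. □

*Proof of Theorem 3.5.* (i) The set $\mathcal Y_p$ is closed under pointwise maxima. So a maximizer of $\int_\Omega y$ over $\mathcal Y_p$ is its greatest element, which we call $Y_p$. Clearly $Y_\sigma\ge Y_p$.

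The constant $1/(\beta\Lambda_\sigma)$ belongs to $\mathcal Y_\sigma$. On a face with $k_F\le p$ and $L_F>\Lambda_\sigma$ we therefore have
$$Y_p\le\frac1{\beta L_F}<\frac1{\beta\Lambda_\sigma}\le Y_\sigma .$$
By continuity, $\int_\Omega Y_\sigma>\int_\Omega Y_p$. By (10) there is $v\in\mathcal F_\sigma$ with $\int_\Omega y_v>\int_\Omega Y_p$. For $y_d\equiv t>0$ and every $u\in\mathcal F_p$,
$$j(u)-j(v)\ge t\int_\Omega(y_v-Y_p)-\frac12\|y_v\|_{L_2}^2-\frac\alpha q\|v\|_{L_q}^q .$$
The right hand side is independent of $u$ and positive for large $t$.

(ii) On the cube, $\Lambda_k=\sqrt k$. For almost all parameters, any $d$ normals are independent and no $d+1$ of the hyperplanes meet. A face of codimension $k$ then lies in exactly $k$ hyperplanes, with index set $I$. Its constant is $|w_I|$, where $w_I\in\operatorname{span}\{\nu_i:i\in I\}$ solves $w_I\cdot\nu_i=-1$ for $i\in I$.

For $k<d$ and $l\notin I$, the vector $w_I$ is an orthogonal projection of $w_{I\cup\{l\}}$. The two coincide only if $w_I\cdot\nu_l=-1$, which defines a null set of parameters. Every face of codimension $k<d$ has a face of codimension $k+1$ in its closure. Hence $\Lambda_k<\Lambda_{k+1}$ outside a null set.

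(iii) If $(\sigma,p]$ contains no integer $k\le d$, then $V_\sigma=V_p$ by Theorem 3.4. Otherwise (i) applies. By Theorem 3.4 only finitely many pairs have to be considered, so one threshold for $y_d$ serves for all of them. □

## 5 Applications

### 5.1 Relation to known results

Casas and Fernández [5] derived optimality conditions for gradient constraints with $C^1$ states. Finite element estimates in that setting are given in [7, 12, 16]. Wollner [20] treats existence and optimality conditions on polygons and polyhedra, where corner singularities exclude some regular controls. The gap found here has a different cause. It occurs on the cube, where every bounded control has a $C^1$ state.

Schiela's theory [17] requires density of the regular controls in the full control space. Theorem 3.4 computes how much of this density survives the state constraint.

The role of such density properties in regularization and discretization is developed by Hintermüller, Rautenberg and Rösel [13]. For first order convex functionals, gaps caused by nonstandard growth are constructed in [2]. Conditions for their absence, which allow gradient constraints, are given in [14]. In our problem the coefficients and the constraint are constant. We know of no earlier description of the closure (3).

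For a one-dimensional Dirichlet problem with quadratic cost and a derivative constraint, Brenner, Sung and Wollner [4] prove $H^3$ regularity of the optimal state. They ask about smooth or convex domains in higher dimensions. Section 3.4 shows that the analogue for our Robin problem fails on the cube. It does not decide their Dirichlet question.

Several of our tools are classical. Induction over tangent cones is standard in the theory of corner domains [6], and logarithmic cutoffs are standard in capacity theory. Lemma 4.1 adapts the Bochner argument behind the Lichnerowicz–Obata theorem with boundary [9] (cf. also [15]). Section 5.3 uses a discrete Meyers estimate (cf. [3, Section 8.6]) and the discrete Lipschitz truncation of Diening, Kreuzer and Süli [8].

### 5.2 A smooth stationary point that is not optimal

Let $\Omega=(0,1)^3$, $q=2$ and $\beta=\frac12$. Denote the solution operator of (1) on $L_2$ by $S$. The polynomial
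$$\hat y(x)=\frac2{\sqrt3}\prod_{i=1}^3\Big(1+\frac12x_i(1-x_i)\Big)$$
is positive and satisfies the Robin condition. So $Su/\hat y$ solves a Neumann problem with smooth coefficients. Even reflection and interior regularity show that $S$ maps $L_2$ continuously into $H^2\subset C(\overline\Omega)$, and $L_4$ into $W^{2,4}\subset C^1(\overline\Omega)$.

The state $\hat y$ is feasible. Indeed, with $t_i=(1-2x_i)^2\in[0,1]$,
$$|\nabla\hat y|^2=\frac13\sum_it_i\prod_{l\ne i}\Big(\frac{9-t_l}8\Big)^2 .$$
This expression is convex in each $t_i$. Its values on $\{0,1\}^3$ are $\frac k3(\frac{81}{64})^{3-k}\le1$, where $k=0,\dots,3$ is the number of ones.

Put $\hat u=-\Delta\hat y$, and consider on $\mathcal F_2$ the strongly convex functional
$$\hat\jmath(u)=\tfrac12\|u-\hat u\|_{L_2}^2-(Su)(0).$$
All hypotheses of [17, Theorem 3.4] hold. One takes $U=Y=R=L_2$, $U_\infty=R_\infty=L_4$, the closure of $SL_4$ in $C^1(\overline\Omega)$ as $Y_\infty$, and the Slater point $0$.

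**Proposition 5.1.** *With the measure $\mu=\frac2{\sqrt3}\delta_0$, the control $\hat u$ satisfies the classical optimality system*
$$\hat\jmath'(\hat u)v+\int_{\overline\Omega}\nabla\hat y\cdot\nabla Sv\,d\mu=0\quad\forall v\in L_4,\qquad\mu\ge0,\qquad\int_{\overline\Omega}(1-|\nabla\hat y|)\,d\mu=0 .$$
*It is nevertheless not a minimizer of $\hat\jmath$ over $\mathcal F_2$.*

*Proof.* Every $z\in SL_4$ satisfies $\nabla z(0)=\frac12z(0)(1,1,1)$. So $|\nabla\hat y(0)|=1$, and the first integral equals $(Sv)(0)=-\hat\jmath'(\hat u)v$.

The constant $\sqrt2$ belongs to $\mathcal Y_2$. By (10) there is $u\in\mathcal F_2$ with $y_u(0)>2/\sqrt3=\hat y(0)$. Then $\hat\jmath'(\hat u)(u-\hat u)<0$. □

The multiplier acts as $z\mapsto z(0)$, so it even belongs to the dual of Schiela's space $\operatorname{ran}S+Y_\infty$. There is no conflict with [17], where the variational inequality for the multiplier is tested with all feasible elements of that space. The example shows that this requirement cannot be replaced by pointwise complementarity, even for a polynomial candidate.

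### 5.3 Finite elements

Let $q=2$. Suppose that a method produces controls in $L_p$ whose exact states are feasible. Then all its limit points lie in $\mathcal F_{2,p}$, and it fails whenever $V_2<V_p$. This applies, for example, to $C^1$ elements with the boundary condition and the constraint imposed exactly. We now show that linear elements escape the gap.

Let $X_h$ be the spaces of continuous piecewise linear functions on a quasi-uniform family of simplicial meshes of $\Omega$. Define $S_hu\in X_h$ by $a(S_hu,\varphi)=\int_\Omega u\varphi$ for all $\varphi\in X_h$. Let $u_h$ solve
$$\min_{u\in L_2}\ j_h(u):=\frac12\|S_hu-y_d\|_{L_2}^2+\frac\alpha2\|u\|_{L_2}^2\quad\text{s.t.}\quad|\nabla S_hu|\le1 .$$

**Theorem 5.2.** *For $q=2$, quasi-uniform meshes and every $\Omega$ as in Framework 2.1, we have $u_h\to u_{opt}$ in $L_2(\Omega)$.*

*Proof.* Let $R_h$ be the Ritz projection for $a$, and let $\Pi_h$ be the Scott–Zhang projection.

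**Step 1: stability beyond $H^1$.** Define
$$\langle B_hv,w\rangle=a(\Pi_hv,\Pi_hw)+a(v-\Pi_hv,w-\Pi_hw).$$
These operators are uniformly bounded from $W^{1,\sigma}$ to $(W^{1,\sigma'})^*$ for each $1<\sigma<\infty$, and $\langle B_hv,v\rangle\ge\frac12a(v,v)$. Moreover, $\langle B_hR_hz,w\rangle=a(z,\Pi_hw)$. By Theorem A.2(ii), $R_h$ is uniformly bounded on $W^{1,p}$ for some $p\in(2,3)$. Hence
$$\|y-R_hy\|_{W^{1,p}}\le ch\|y\|_{W^{2,p}}. \tag{11}$$

**Step 2: recovery of feasible controls.** Since $N_p=N_2$, Theorem 3.4 and scaling show that the controls $u$ with
$$y=y_u\in W^{2,p},\qquad\|\nabla y\|_\infty<1$$
are dense in $\mathcal F_2$. Fix such a control, and write $\|\nabla y\|_\infty=1-2\varepsilon$.

Mollify $y$ at scale $\delta$, using a partition of unity and kernels supported in interior cones. The result $y^\delta$ satisfies
$$\|\nabla y^\delta\|_\infty\le1-2\varepsilon+c\delta,\qquad\|y^\delta\|_{W^{2,\infty}}\le c/\delta,\qquad\|y^\delta-y\|_{W^{1,p}}\le c\delta .$$
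Take $\delta=\kappa h$ with a large fixed $\kappa$, and let $w_h=\Pi_hy^\delta$. Then $\|\nabla w_h\|_\infty\le1-\varepsilon$ for small $h$. By (11), $e=R_hy-w_h$ satisfies $\|e\|_{W^{1,p}}\le ch$.

Let $e_\lambda$ be the truncation of Theorem A.2(iii). For a sufficiently small fixed $\lambda$, the function $y_h=w_h+\Pi_he_\lambda$ satisfies $|\nabla y_h|\le1$, and
$$\|R_hy-y_h\|_{H^1}=\|\Pi_h(e-e_\lambda)\|_{H^1}\le ch^{p/2}.$$
Define $r_h\in X_h$ by $\int_\Omega r_h\varphi=a(y_h-R_hy,\varphi)$ for all $\varphi\in X_h$. Then $S_h(u+r_h)=y_h$. The inverse inequality gives $\|r_h\|_{L_2}\le ch^{p/2-1}\to0$. Therefore $\limsup j_h(u_h)\le j(u)$, and by density $\limsup j_h(u_h)\le V_2$.

**Step 3: passage to the limit.** The $u_h$ are bounded. If a subsequence converges weakly to $u$, then it converges strongly in $(H^1)^*$, so the discrete states converge in $H^1$ to the solution of (1). Thus $u\in\mathcal F_2$ and $j(u)\le\liminf j_h(u_h)\le V_2$. It follows that $u=u_{opt}$ and that the norms converge. Hence the whole family converges strongly. □

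The proof uses no maximum norm error estimate for the state equation. The absence of such estimates is the difficulty pointed out at the end of [17].

### 5.4 Heat and wave equations

Let $A$ be the Robin realization of $-\Delta$ in $L_2(\Omega)$, let $\ell\in\{1,2\}$, and let $Q=(0,T)\times\Omega$. For $u\in L_2(Q)$, let $y\in C([0,T];L_2(\Omega))$ solve $\partial_t^\ell y+Ay=u$ with zero initial data. Call $u$ feasible if $|\nabla y(t)|\le1$ for all $t$.

**Corollary 5.3.** *Let $2<p\le\infty$. The closure in $L_2(Q)$ of the feasible controls in $L_p(Q)$ is*
$$\{u\in L_2(Q):\ y(t)\in\mathcal Y_p\text{ for all }t\}.$$
*If $\Lambda_2<\Lambda_p$, this is a proper subset of the feasible set.*

*Proof.* The displayed set is closed, because $\mathcal Y_p$ is closed in $L_2(\Omega)$. Extend $u$ and $y$ by zero to $t<0$, and convolve in time with a smooth probability density supported in $(\delta,2\delta)$. This preserves the equation and the constraints, and $u_\delta\to u$ in $L_2(Q)$. The state $y_\delta$ belongs to $C^\infty([0,T];\operatorname{dom}A)$ and vanishes near $t=0$.

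If $u\in L_p(Q)$ is feasible, then $y$ is bounded, and $Ay_\delta(t)=u_\delta(t)-\partial_t^\ell y_\delta(t)\in L_p(\Omega)$. Proposition 4.2 gives $y_\delta(t)\in\mathcal Y_p$, and hence $y(t)\in\mathcal Y_p$.

Conversely, let $y(t)\in\mathcal Y_p$ for all $t$. The Bernstein polynomials of $y_\delta$ converge to $y_\delta$ in $C^2([0,T];\operatorname{dom}A)$. At each time they are convex combinations of the values $y_\delta(iT/n)$, the first two of which vanish for large $n$. By Theorem 3.4 with $q=2$, we can replace each nonzero value by the state of a control in $\mathcal F_p$, arbitrarily close in $\operatorname{dom}A$. The resulting controls are feasible, belong to $L_p(Q)$, and approximate $u_\delta$.

If $\Lambda_2<\Lambda_p$, Theorems 3.4 and 3.5 provide $v\in\mathcal F_2\setminus\mathcal F_{2,p}$. The state $(t/T)^2y_v$ proves the last assertion. □

## 6 Conclusion and Outlook

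For the Robin problem on convex polytopes, and for $q\le2$ on all Lipschitz polyhedra, we have determined which feasible controls can be approximated by more integrable ones. For $q<d$ and large constant targets, the minimizer on almost every convex polytope cannot be reached by feasible bounded controls. In these problems a theory for states of low regularity is indispensable.

The closure on nonconvex polyhedra remains open for $q>2$. Convexity enters its proof only in Step 1 of Proposition 4.5. We have not treated curved faces, stress constraints in elasticity, or bounds on the state itself. It would also be useful to know the precise singularity of the minimizer at a vertex, and a rate of convergence in Theorem 5.2.

## References

[1] P. Auscher, S. Bortz, M. Egert, and O. Saari. Nonlocal self-improving properties: a functional analytic approach. *Tunis. J. Math.*, 1:151–183, 2019.

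[2] A.Kh. Balci, L. Diening, and M. Surnachev. New examples on Lavrentiev gap using fractals. arXiv:1906.04639, 2019.

[3] S.C. Brenner and L.R. Scott. *The Mathematical Theory of Finite Element Methods.* Springer, 3rd edition, 2008.

[4] S.C. Brenner, L.-Y. Sung, and W. Wollner. A one dimensional elliptic distributed optimal control problem with pointwise derivative constraints. arXiv:2003.08504, 2020.

[5] E. Casas and L.A. Fernández. Optimal control of semilinear elliptic equations with pointwise constraints on the gradient of the state. *Appl. Math. Optim.*, 27:35–56, 1993.

[6] M. Dauge. *Elliptic Boundary Value Problems on Corner Domains.* Lecture Notes in Mathematics 1341. Springer, 1988.

[7] K. Deckelnick, A. Günther, and M. Hinze. Finite element approximation of elliptic control problems with constraints on the gradient. *Numer. Math.*, 111:335–350, 2009.

[8] L. Diening, C. Kreuzer, and E. Süli. Finite element approximation of steady flows of incompressible fluids with implicit power-law-like rheology. *SIAM J. Numer. Anal.*, 51:984–1015, 2013.

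[9] J.F. Escobar. Uniqueness theorems on conformal deformation of metrics, Sobolev inequalities, and an eigenvalue estimate. *Comm. Pure Appl. Math.*, 43:857–883, 1990.

[10] L.C. Evans and R.F. Gariepy. *Measure Theory and Fine Properties of Functions.* CRC Press, 1992.

[11] D. Gilbarg and N.S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2nd edition, 1983.

[12] A. Günther and M. Hinze. Elliptic control problems with gradient constraints – variational discrete versus piecewise constant controls. Hamburger Beiträge zur Angewandten Mathematik 2009-02, 2009.

[13] M. Hintermüller, C.N. Rautenberg, and S. Rösel. Density of convex intersections and applications. *Proc. R. Soc. A*, 473:20160919, 2017.

[14] L. Koch, M. Ruf, and M. Schäffner. On the Lavrentiev gap for convex, vectorial integral functionals. *J. Funct. Anal.*, 288:110793, 2025.

[15] V. Maz'ya. On the boundedness of first derivatives for solutions to the Neumann–Laplace problem in a convex domain. *J. Math. Sci.*, 159:104–112, 2009.

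[16] C. Ortner and W. Wollner. A priori error estimates for optimal control problems with pointwise constraints on the gradient of the state. *Numer. Math.*, 118:587–600, 2011.

[17] A. Schiela. State constrained optimal control problems with states of low regularity. ZIB Report 08-24, Zuse Institute Berlin, 2008.

[18] L.R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.*, 54:483–493, 1990.

[19] I.Ya. Shneiberg. Spectral properties of linear operators in interpolation families of Banach spaces. *Mat. Issled.*, 9:214–229, 1974.

[20] W. Wollner. Optimal control of elliptic equations with pointwise constraints on the gradient of the state in nonsmooth polygonal domains. *SIAM J. Control Optim.*, 50:2117–2129, 2012.

## A Tools from regularity and approximation theory

**Theorem A.1.**

*(i) On a Lipschitz domain, local $H^1$ solutions of $\Delta z=0$, $\partial_\nu z=0$ are locally bounded up to the boundary, in terms of their $L_2$ norm on a larger neighbourhood.*

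*(ii) Let $\omega\subset\mathbb R^k$ be a bounded convex domain, and let $q>k$. Let $Gf$ be the solution with mean zero of*
$$-\Delta z=f-\frac1{|\omega|}\int_\omega f,\qquad\partial_\nu z=0.$$
*Then $G:L_q(\omega)\to W^{1,\infty}(\omega)$ is bounded.*

Part (i) follows from [11, Theorem 8.17] after flattening and reflection. Part (ii) is Maz'ya's theorem [15]. For $k\le2$ we use it only on intervals and convex sectors, where it is classical.

**Theorem A.2.** *Let $\Omega$ and $X_h$ be as in Section 5.3.*

*(i) The Scott–Zhang projections $\Pi_h$ onto $X_h$ are uniformly bounded on $W^{1,\sigma}(\Omega)$ for $1\le\sigma\le\infty$, and $\|z-\Pi_hz\|_{W^{1,\sigma}}\le ch\|z\|_{W^{2,\sigma}}$.*

*(ii) Suppose that operators $B_h:W^{1,\sigma}\to(W^{1,\sigma'})^*$ are consistent and uniformly bounded for $\frac32\le\sigma\le3$, and that they are symmetric and uniformly coercive for $\sigma=2$. Then there are $p\in(2,3)$ and $c$, independent of $h$, with*
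$$\|v\|_{W^{1,p}}\le c\|B_hv\|_{(W^{1,p'})^*}\qquad\forall v\in W^{1,p}(\Omega).$$

*(iii) Let $2<p<\infty$, $e\in W^{1,p}(\Omega)$ and $\lambda>0$. There is a function $e_\lambda$ with*
$$\|e_\lambda\|_{W^{1,\infty}}\le c\lambda,\qquad\|e-e_\lambda\|_{H^1}\le c\,\lambda^{1-p/2}\|e\|_{W^{1,p}}^{p/2}.$$

Part (i) is proved in [18]. Part (ii) is Shneiberg's theorem [19], in the quantitative form of [1, Appendix A], applied to the complex interpolation scales $W^{1,\sigma}(\Omega)$ and $(W^{1,\sigma'}(\Omega))^*$. For (iii), extend $e$ to $\mathbb R^d$ and apply Lipschitz truncation [10, Section 6.6.3]. This changes $e$ on a set of measure at most $c\lambda^{-p}\|e\|_{W^{1,p}}^p$, and Hölder's inequality gives the estimate.
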